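# INFINITE-HORIZON PONTRYAGIN PRINCIPLES: THE WEAKEST SUBSTITUTES FOR INVERTIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Pontryagin principle holds with nonzero multipliers in discrete time and infinite horizon, for a finite-dimensional state governed by a difference equation or inequation. Consider a $C^1$ system whose constraint sets are regular and either have polyhedral tangent cones or restrict the control only. The weak principle holds for all $C^1$ criteria if and only if the system has an abnormal multiplier or satisfies a Guignard condition for perturbations of finite duration. The proof rests on a theorem of the alternative for infinite staircase systems of linear inequalities. When only the linearization is given, and it satisfies a mild dimension condition, the principle holds for all problems if and only if there is an abnormal multiplier or the linearized system reaches every state at infinitely many dates. This condition is also exact for the strong principle, under the usual convexity and without state constraints. For piecewise affine systems with polyhedral constraints and Lipschitz criteria, the weak principle needs no condition. Efficient programs of polyhedral economies have nonzero prices without Malinvaud's nontightness.

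*Mathematics Subject Classification.* 49K21, 93C55, 90C46, 91B62.

*Key words and phrases.* Optimal control, discrete time, infinite horizon, Pontryagin principle, constraint qualification.

## 1. Introduction

We study necessary conditions for the maximization of $\sum_{t\ge0}f^0_t(x_t,u_t)$, in the ordinary or in an overtaking sense, when $x_{t+1}=f_t(x_t,u_t)$ or $x_{t+1}\le f_t(x_t,u_t)$. The pair $(x_t,u_t)$ may be constrained. The pre-Hamiltonian is
$$H_t(x,u,\lambda^0,p)=\lambda^0f^0_t(x,u)+\langle p,f_t(x,u)\rangle .$$
As in [3], a principle is *strong* when it asserts that the optimal control maximizes $H_t$, and *weak* when it asserts the corresponding first-order condition.

In continuous time, Halkin [11] obtains nonzero multipliers as limits of finite-horizon ones. In discrete time the adjoint equation cannot in general be solved forward, and the limit may vanish. Blot and Chebbi [4] prevent this by assuming $D_xf_t$ invertible. Blot [3] replaces invertibility by a positivity condition or by a partial surjectivity condition. The book [5] and the papers [2], [6] develop this approach. Each of these conditions bounds $p_{t+1}$ in terms of $\lambda^0$ and $p_t$. The papers [1], [8] avoid invertibility in another way, through convergence assumptions which involve the criterion.

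The same difficulty appears in capital theory. Malinvaud [15] obtains nonzero prices for an efficient program under a condition of nontightness, and McFadden [16] gives a tight economy without such prices.

These works leave open which assumption on the system is really needed. We answer this question in three forms.

* **When the system is given**, and its constraints have polyhedral tangent cones or restrict the control only, Theorem 4.1 gives a necessary and sufficient condition for the weak principle to hold for all $C^1$ criteria. It is an infinite-horizon counterpart of the theorem of Gould and Tolle [9]. It involves no bound on the adjoint variables, no discounting and no closedness condition at infinity.
* **When only the linearization is given**, Theorems 5.1 and 5.4 give the necessary and sufficient condition, under a mild dimension assumption. Theorem 5.4 treats the strong principle, for convex problems without state constraints. The conditions of [3], [4] are special cases, and no weaker condition on the linearization can replace them.
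* **When the system is piecewise affine**, with polyhedral constraints and a Lipschitz criterion, the weak principle always holds (Theorem 6.1). Likewise Malinvaud's prices always exist for polyhedral technologies (Theorem 6.2).

We do not treat transversality conditions.

The method is as follows. We keep the reduction to finite horizon of [4]. In the polyhedral case we do not try to bound the finite-horizon multipliers. We regard them as one multiplier with values in an ordered vector space. Since the state has dimension $n$, at most $n$ orders of magnitude can persist, and the others can be replaced by real numbers. For the converse statements we build criteria, and then dynamics, for which a prescribed process is optimal and has no nonzero multiplier.

Section 2 fixes the settings and Section 3 proves the theorem of the alternative. Sections 4, 5 and 6 contain the three answers. Section 7 shows that the bounded dimension and the polyhedrality cannot be omitted.

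## 2. The settings

We set $K=\{0\}$ for a difference equation and $K=\mathbb R^n_+$ for a difference inequation. For $t\in\mathbb N$ we are given $f_t:\mathbb R^{n+m}\to\mathbb R^n$, $f^0_t:\mathbb R^{n+m}\to\mathbb R$ and a closed set $\Omega_t\subset\mathbb R^{n+m}$. The initial condition is included by requiring $\Omega_0\subset\{\eta\}\times\mathbb R^m$. A process $z=(z_t)_t$, with $z_t=(x_t,u_t)$, is *admissible* when
$$z_t\in\Omega_t,\qquad f_t(z_t)-x_{t+1}\in K\qquad(t\in\mathbb N).$$
The sequences $(f_t)$ and $(\Omega_t)$ form the *system*, and $(f_t^0)$ is the *criterion*. An admissible $\hat z$ is *optimal* when it solves at least one of the following problems.

* **(I)** Maximize $\sum_tf^0_t(z_t)$ among the admissible processes for which the series converges.
* **(II)** Find $\hat z$ such that $\liminf_h\sum_{t\le h}(f^0_t(\hat z_t)-f^0_t(z_t))\ge0$ for all admissible $z$.
* **(III)** The same, with $\limsup$.

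Let $F_h$ be the set of the strings $(z_0,\dots,z_{h-1})$ which become admissible when continued by $\hat z_h,\hat z_{h+1},\dots$. In each case an optimal $\hat z$ maximizes $\sum_{t<h}f^0_t$ on $F_h$. This is the reduction to finite horizon.

Let $C_t$ be the contingent cone and $N_t$ the limiting normal cone of $\Omega_t$ at $\hat z_t$; see [18, Chapter 6]. Let $K_t$ be the tangent cone of $K$ at $f_t(\hat z_t)-\hat x_{t+1}$, and $K_t^+=\{p:\langle p,k\rangle\ge0\ \forall k\in K_t\}$. We use the following conditions.

**(1):** For all $t$, $f_t$ is of class $C^1$ and $\Omega_t$ is regular at $\hat z_t$, so that $C_t$ is convex and $N_t$ is its polar.

**(2):** For all $t$, $C_t$ is polyhedral.

**(3):** For all $t\ge1$, $C_t=\mathbb R^n\times V_t$ for some cone $V_t$.

Convex sets are regular. Sets defined by finitely many $C^1$ equalities and inequalities satisfying the Mangasarian–Fromovitz condition are regular and satisfy (2). Thus (2) allows state and mixed constraints, while (3) allows arbitrary closed convex control sets.

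We write $L_t=(A_t,B_t)=Df_t(\hat z_t)$ and call $(L_t,C_t,K_t)_t$ the *linearization*. Let $c=(c_t)_t$ be a sequence of linear forms on $\mathbb R^{n+m}$. A *multiplier for $c$* is a pair $(\lambda^0,(p_t)_{t\ge1})$ such that, with $p_0:=0$ and for all $t$,

**(4):** $\quad\lambda^0\ge0,\qquad p_{t+1}\in K_t^+,\qquad \lambda^0c_t+p_{t+1}L_t-(p_t,0)\in N_t.$

A multiplier *of horizon $h$* satisfies (4) for $t<h$. The *weak principle holds* when there is a nonzero multiplier for $c_t=Df^0_t(\hat z_t)$. Under (3), condition (4) consists of the sign and slackness conditions, the adjoint equation $p_t=D_xH_t$ for $t\ge1$, and the normality of $D_uH_t$ to the control set. A multiplier is *abnormal* when $\lambda^0=0$ and $p\neq0$. This notion depends on the linearization only.

A *variation of horizon $h$* is a string $(\zeta_0,\dots,\zeta_{h-1},y_h)$ with
$$\zeta_t=(y_t,v_t)\in C_t,\qquad L_t\zeta_t-y_{t+1}\in K_t\qquad(t<h).$$
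We denote by $R_h$ the cone of the endpoints $y_h$. A variation with $y_h=0$, continued by zeros, is called a *loop*. We write $\langle c,\zeta\rangle=\sum_t\langle c_t,\zeta_t\rangle$. Under (1), summing (4) gives, for a multiplier and a variation of horizon $h$,

**(5):** $\quad\lambda^0\langle c,\zeta\rangle+\langle p_h,y_h\rangle\le0.$

We recall the multiplier rule of [18, Theorems 6.14 and 8.15], with $\partial$ denoting Clarke's gradient. *Let $W$ be a closed subset of a Euclidean space, $E$ a $C^1$ mapping and $\phi$ a locally Lipschitz function. If $\hat w$ locally maximizes $\phi$ on $W\cap E^{-1}(0)$, there exist $(\lambda^0,p)\ne0$, with $\lambda^0\ge0$, and $c\in\partial\phi(\hat w)$ such that $\lambda^0c+pDE(\hat w)\in N_W(\hat w)$.* When there is no equation, $\lambda^0=1$.

We apply this rule to $F_h$ with
$$W=\prod_{t<h}(\Omega_t\times K),\qquad E(z,k)=(f_t(z_t)-k_t-x_{t+1})_{t<h},\qquad x_h=\hat x_h.$$
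For $C^1$ data it shows that an optimal process has a nonzero multiplier of each horizon.

## 3. A theorem of the alternative

A *staircase system* is a family of inequalities
$$\ell_i(p)\ge b_i,\qquad i\in I=I_0\sqcup I_1\sqcup\cdots,$$
in the unknown $p\in(\mathbb R^n)^{\mathbb N}$. Each $I_t$ is finite, and for $i\in I_t$ the linear form $\ell_i$ depends only on $(p_t,p_{t+1})$. The system is *finitely solvable* when each finite subfamily has a solution. A *direction* is a sequence $q$ with $\ell_i(q)\ge0$ for all $i$. It is *proper* when one of these numbers is positive.

**Theorem 3.1.** *A finitely solvable staircase system has a solution, or it has a direction $q$ with $q_t\ne0$ for all large $t$.*

For finitely many unknowns, a nonzero direction is obtained by normalizing finite solutions. Here every normalization may tend to zero, and the statement is false when the dimension of $p_t$ tends to infinity (Example 7.1). Duality results for infinite linear programs such as those of [19] assume a regularity condition; none is assumed here. The use of ordered extensions of $\mathbb R$ goes back to Jeroslow and Kortanek [14], who treat finitely many unknowns. The last step of our proof is a facial reduction in the sense of [7].

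We use an elementary fact.

**(6):** Given finitely many elements of a totally ordered real vector space, there is a real linear form which preserves the sign of each of them.

Indeed, the convex hull of the absolute values of the nonzero elements does not contain $0$. We separate it strictly from $0$ in their span, and extend the form.

**Lemma 3.2.** *A finitely solvable staircase system has a solution or a proper direction.*

*Proof.* Let $p^h$ solve the inequalities of $I_0\cup\dots\cup I_h$. Let $\Lambda\supset\mathbb R$ be the ultrapower of $\mathbb R$ along a free ultrafilter on $\mathbb N$. The class of $(p^h)_h$ is a sequence $p$ in $\Lambda^n$ with $\sigma_i:=\ell_i(p)-b_i\ge0$ for all $i$. We set
$$a_s=1+\sum_{i\in I_0\cup\dots\cup I_s}\sigma_i,\qquad \Delta_s=\{a\in\Lambda:|a|\le Ca_s\text{ for some }C\in\mathbb R\},\qquad\Delta=\bigcup_s\Delta_s.$$
The $\Delta_s$ are increasing order-convex real subspaces, and every $\ell_i(p)$ lies in $\Delta$. Applying an $\mathbb R$-linear projection of $\Lambda$ onto $\Delta$ to the coordinates of $p$ does not change the $\ell_i(p)$. So we may assume that these coordinates lie in $\Delta$.

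*First case: $\Delta=\Delta_s$ for some $s$.* Let $\phi(a)$ be the standard part of $a/a_s$. This is a monotone linear form on $\Delta$. With $q=\phi(p)$ and $\lambda=\phi(1)\ge0$ we have
$$\ell_i(q)-\lambda b_i=\phi(\sigma_i)\ge0,\qquad\lambda+\sum_{i\in I_0\cup\dots\cup I_s}\phi(\sigma_i)=1 .$$
If $\lambda>0$, then $q/\lambda$ is a solution. If $\lambda=0$, then $q$ is a proper direction.

*Second case: $\Delta\ne\Delta_s$ for all $s$.* Let $E_t$ be the real span of the coordinates of $p_t$, and
$$d(t,s)=\dim\big((E_t+\Delta_s)/\Delta_s\big)\le n.$$
The integer $\liminf_td(t,s)$ is nonincreasing in $s$, so it has a constant value $r$ for $s\ge s_0$. We denote by a bar the passage to the totally ordered space $\Delta/\Delta_{s_0}$. Since $\mathbb R\subset\Delta_{s_0}\neq\Delta$, we have $\ell_i(\bar p)=\bar\sigma_i\ge0$ for all $i$, with at least one strict inequality.

Let $s\ge s_0$. For infinitely many $t$ we have $d(t,s_0)=r$, and for all large $t$ we have $d(t,s)\ge r$. Hence $\bar E_t\cap\bar\Delta_s=\{0\}$ for infinitely many $t$. Moreover each $\bar E_t$ is contained in some $\bar\Delta_s$. We can therefore choose dates $0=t_0<t_1<\cdots$ with the following property.

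**(7):** If $a\in\bar E_{t_j}$ and $0\ne b\in\bar E_{t_{j+1}}$, then $a+b$ has the sign of $b$.

Consider the real strings $(q_t)_{t_j\le t\le t_{j+1}}$ such that $\ell_i(q)$ has the sign of $\ell_i(\bar p)$ whenever $i\in I_t$ and $t_j\le t<t_{j+1}$. Let $P_j$ be the set of their endpoints $(q_{t_j},q_{t_{j+1}})$. By Fourier–Motzkin elimination, $P_j$ is defined by finitely many relations
$$\alpha(y)+\beta(y')\succ0,$$
where $\alpha,\beta$ are linear forms and each $\succ$ is either $\ge$ or $>$.

The pair $(\bar p_{t_j},\bar p_{t_{j+1}})$ satisfies these relations. To see this, apply (6) to the $\ell_i(\bar p)$ of the block and to the elements $\alpha(\bar p_{t_j})+\beta(\bar p_{t_{j+1}})$. The resulting form sends $\bar p$ to one of the real strings considered.

By (7), each relation of $P_j$ is then of one of two types:
$$\beta(\bar p_{t_{j+1}})>0,\qquad\text{or}\qquad\beta(\bar p_{t_{j+1}})=0\ \text{ and }\ \alpha(\bar p_{t_j})\succ0 .$$
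Using (6) again, choose $y_j\in\mathbb R^n$ on which the forms $\alpha$ of $P_j$ and the forms $\beta$ of $P_{j-1}$ have the same signs as on $\bar p_{t_j}$. Then $(\kappa_jy_j,\kappa_{j+1}y_{j+1})\in P_j$ as soon as $\kappa_j>0$ and $\kappa_{j+1}/\kappa_j$ is large enough. We choose the $\kappa_j$ successively and join the corresponding strings. This gives a real sequence $q$ such that every $\ell_i(q)$ has the sign of $\bar\sigma_i$. It is a proper direction. □

*Proof of Theorem 3.1.* Let $S=\{i_1,i_2,\dots\}$ be the set of the indices $i$ such that $\ell_i$ is positive on some direction. Let $q^k$ be a direction with $\ell_{i_k}(q^k)>0$, scaled so that $\|q^k_t\|\le2^{-k}$ for $t\le k$. Then $q=\sum_kq^k$ is a direction, with $\ell_i(q)>0$ on $S$ and $\ell_i(q)=0$ off $S$. If $S$ is empty we take $q=0$.

If $q_t\ne0$ for all large $t$, we are done. Otherwise the zeros of $q$ cut it into finite blocks, which can be multiplied by independent positive constants. Consequently, for any real numbers $(d_i)_{i\in S}$, there is $w$ with $\ell_i(w)\ge d_i$ on $S$ and $\ell_i(w)=0$ off $S$.

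We apply Lemma 3.2 to the subsystem indexed by $I\setminus S$. If it had a proper direction $q'$, then $q'+w$ would be, for a suitable $w$, a direction of the whole system with a positive value off $S$. This contradicts the definition of $S$. So the subsystem has a solution $p$, and $p+w$ solves the whole system for a suitable $w$. □

## 4. Weak principles for a given system

Let $\mathcal T_h$ be the contingent cone of $F_h$ at $(\hat z_0,\dots,\hat z_{h-1})$. Its elements are loops. We introduce the following form of Guignard's condition [10].

**(G):** Every sequence $c$ which is nonpositive on $\bigcup_h\mathcal T_h$ is nonpositive on all loops.

**Theorem 4.1.** *Let $\hat z$ be an admissible process of a system which satisfies (1), and (2) or (3). The following assertions are equivalent.*

**(i):** *The weak principle holds for every $C^1$ criterion for which $\hat z$ is optimal.*

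**(ii):** *There is an abnormal multiplier, or (G) holds.*

*Under (G), the multiplier in (i) can be chosen with $(\lambda^0,p_t)\ne0$ for all large $t$.*

Unlike the results of [3], [4], [6], this theorem restricts neither the rank nor the signs of $A_t$, and it allows state constraints.

Condition (G) holds when infinitely many of the sets $F_h$ satisfy Guignard's qualification, that is, when $\mathcal T_h$ and the cone of the loops of horizon $h$ have the same polar. So any classical qualification implying Guignard's may be used. For instance, let the $\Omega_t$ be convex polyhedra. Then (G) holds if the $f_t$ are affine, and also, for inequations, if their components are convex. In both cases $\hat z+\varepsilon\zeta$ is admissible for each loop $\zeta$ and all small $\varepsilon>0$.

The proof uses two lemmas.

**Lemma 4.2.** *Assume (1), and (2) or (3). If $c$ is nonpositive on all loops, it has a multiplier with $(\lambda^0,p_t)\neq0$ for all large $t$.*

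*Proof.* Under (2), Farkas' lemma gives a multiplier of each horizon with $\lambda^0=1$. So (4) with $\lambda^0=1$ is a finitely solvable staircase system. Its directions are the multipliers with $\lambda^0=0$, and Theorem 3.1 applies.

Under (3), define $\tilde A_t$ on $\mathbb R\times\mathbb R^n$ by
$$\tilde A_t(r,y)=(r+\langle c_t,(y,0)\rangle,A_ty).$$
Let $X$ be the space of the sequences which satisfy $w_{t+1}=\tilde A_tw_t$ for all large $t$, two sequences being identified when they eventually agree. Let $\Pi_tw\in X$ be the class of the orbit issued from $w$ at date $t\ge1$. We have $\Pi_t=\Pi_{t+1}\tilde A_t$, and the images of the $\Pi_t$ increase to $X$. Hence $\dim X\le n+1$ and $\Pi_t$ is onto for large $t$. The vector $e=\Pi_t(1,0)$ does not depend on $t$.

Let $\tilde R_h$ be the convex cone of the pairs $(r,y_h)$ such that $r\le\langle c,\zeta\rangle$ for a variation $\zeta$ of horizon $h$ ending at $y_h$. By (3), $\tilde A_h\tilde R_h\subset\tilde R_{h+1}$, so $\bigcup_h\Pi_h\tilde R_h$ is a convex cone. It contains $-e$. It does not contain $e$, since otherwise some $\tilde R_h$ would contain $(1,0)$, giving a loop with $\langle c,\zeta\rangle\ge1$.

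So some nonzero linear form $q$ on $X$ is nonpositive on this cone. Define $\lambda^0$ and $p_t$ by
$$q(\Pi_t(r,y))=\lambda^0r+\langle p_t,y\rangle.$$
Then $\lambda^0\ge0$, and $(\lambda^0,p_t)\ne0$ for large $t$. The identity $\Pi_t=\Pi_{t+1}\tilde A_t$ is the adjoint equation. When $(0,v)\in C_t$ and $k\in K_t$, the pair $(\langle c_t,(0,v)\rangle,B_tv-k)$ lies in $\tilde R_{t+1}$. This gives the rest of (4). □

The next lemma extends the construction of [9] to the infinite horizon.

**Lemma 4.3.** *Let the $f_t$ be continuous and let $c$ be nonpositive on $\bigcup_h\mathcal T_h$. There is a concave $C^1$ criterion with $Df^0_t(\hat z_t)=c_t$ for which $\hat z$ solves (I), (II) and (III).*

*Proof.* After a translation $\hat z=0$, and we regard $F_h$ as a subset of $F_{h+1}$. We write $|z|=\max_t\|z_t\|$, where $\|\cdot\|$ is Euclidean. By the definition of $\mathcal T_j$, there are numbers $r_1>r_2>\cdots$, tending to $0$, such that $\langle c,z\rangle\le|z|/j$ when $z\in F_j$ and $|z|\le r_j$.

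Choose a continuous nondecreasing $\theta$ with $\theta(0)=0$ and $\theta(r_{j+1}/2)=2/j$, and set $\rho(r)=\int_0^r\theta$. For $r_{j+1}<r\le r_j$ we have $\rho(r)\ge\frac r2\theta(\frac r2)\ge r/j$. Therefore $\langle c,z\rangle\le\rho(|z|)$ when $z\in F_h$ and $|z|\le r_h$.

We set
$$f^0_t(z_t)=\langle c_t,z_t\rangle-\rho(\|z_t\|)-M_t\|z_t\|^2,\qquad S_h=\sum_{t<h}f^0_t,$$
with $M_t\ge1$. Whatever the $M_t$ are, we have:

**(8):** $S_h(z)<0$ when $z\in F_h$ and $0<|z|\le r_h$.

Let $G_{h+1}\supset F_{h+1}$ be the closed set of the strings $(z_0,\dots,z_h)$ which satisfy $z_t\in\Omega_t$ for $t\le h$ and the dynamics for $t<h$. We choose $M_h$ by induction so that
$$S_{h+1}<0\ \text{ on }F_{h+1}\setminus\{0\},\qquad S_{h+1}\le\frac1{h+1}\ \text{ on }G_{h+1}.$$

Suppose that for each integer $M$ the choice $M_h=M$ fails at some string $z^M$. Then $S_{h+1}(z^M)\ge0$, so the $z^M$ are bounded and $z^M_h\to0$. Along a subsequence $z^M\to(z,0)$, where $z\in F_h$ and
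$$S_h(z)\ge\limsup S_{h+1}(z^M)\ge0.$$
The induction hypothesis gives $z=0$; for $h=0$ the string $z$ is empty. Thus $z^M\to0$ and $S_{h+1}(z^M)\to0$ along the subsequence. For large $M$ the second inequality holds at $z^M$, and so does the first by (8). This is a contradiction.

Every admissible process now satisfies $\limsup_hS_h\le0$, while $S_h(\hat z)=0$. □

*Proof of Theorem 4.1.* Assume (ii). An abnormal multiplier serves for every criterion. Under (G), the reduction to finite horizon shows that $c_t=Df^0_t(\hat z_t)$ is nonpositive on each $\mathcal T_h$, hence on all loops. Lemma 4.2 gives (i) and the last assertion.

If (ii) fails, some $c$ is nonpositive on $\bigcup_h\mathcal T_h$ and positive on a loop. Take the criterion of Lemma 4.3. By (5) every multiplier has $\lambda^0=0$. It is zero, because there is no abnormal multiplier. □

## 5. Principles for a given linearization

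The conditions of [3], [4] bear only on first-order data. We now fix such data and consider all the problems which share them. Conditions (2) and (3) are not needed for Theorem 5.1. We set
$$\Gamma_t=\{(y,y'):\ (y,v)\in C_t\text{ and }L_t(y,v)-y'\in K_t\text{ for some }v\},$$
and we consider two conditions.

**(9):** $\dim\Gamma_t\ge n$ for all $t\ge1$, with strict inequality for infinitely many $t$.

**(Q):** There is an abnormal multiplier, or $R_h=\mathbb R^n$ for infinitely many $h$.

Under (3), condition (9) only says that $B_tV_t-K_t\ne\{0\}$ infinitely often, that is, the state can be influenced at infinitely many dates.

**Theorem 5.1.** *Let a linearization be given.*

**(i):** *If (Q) holds, the weak principle holds at every optimal process of every problem which satisfies (1), has a $C^1$ criterion, and has this linearization at that process.*

**(ii):** *If (9) holds and (Q) fails, there is such a problem for which the weak principle fails at a solution of (I), (II) and (III). It can be chosen with convex sets $\Omega_t$, a concave criterion, and mappings $f_t$ which are quadratic in $x$ and affine in $u$.*

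Let $\mathcal M_h$ be the closed cone of the multipliers of horizon $h$ with $\lambda^0=0$. It consists of the strings $(p_1,\dots,p_h)$ such that

**(10):** $\quad\langle p_{t+1},y'\rangle\le\langle p_t,y\rangle$ for all $(y,y')\in\Gamma_t$ and $t<h$.

**Lemma 5.2.** *If $R_h\neq\mathbb R^n$, then $\mathcal M_h\ne\{0\}$. If there is no abnormal multiplier, the converse holds, and every nonzero $p\in\mathcal M_h$ has $p_h\ne0$.*

*Proof.* The cone $\mathcal M_h$ is the polar of the convex cone of the vectors $(L_t\zeta_t-y_{t+1}-k_t)_{t<h}$, where $\zeta_t\in C_t$, $k_t\in K_t$ and $y_h=0$. If $\mathcal M_h=\{0\}$, that cone is the whole space. It then contains every $(0,\dots,0,y)$, which means that $R_h=\mathbb R^n$.

A nonzero $p\in\mathcal M_h$ with $p_h=0$, continued by zeros, would be an abnormal multiplier. Finally, if $R_h=\mathbb R^n$, then (5) forces $p_h=0$. □

*Proof of Theorem 5.1.* (i) We may assume that there is no abnormal multiplier. Then $\mathcal M_h=\{0\}$ for all $h$ in an infinite set $H$. For $h\in H$, the multiplier rule gives a multiplier $(1,p^h)$ of horizon $h$.

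Fix $s\in H$. The strings $(p^h_1,\dots,p^h_s)$, $h\ge s$, are bounded, since otherwise a normalized limit would be a nonzero element of $\mathcal M_s$. A diagonal extraction gives a multiplier with $\lambda^0=1$.

(ii) There is no abnormal multiplier, and there is $T\ge1$ such that $\mathcal M_h\ne\{0\}$ for all $h\ge T$.

*First step: the directions of the quadratic terms.* We set $\xi_t=0$ for $t\le T$. Given $\xi_1,\dots,\xi_t$, we write
$$\mathcal M^t_h=\{p\in\mathcal M_h:\langle p_s,\xi_s\rangle\ge0\text{ for }s\le\min(t,h)\}.$$
For $t>T$ we choose $\xi_t$ by induction so that the following holds.

**(11):** $\mathcal M^t_h\ne\{0\}$ for all $h\ge T$, and some $p\in\mathcal M^t_t$ has $\langle p_t,\xi_t\rangle>0$.

The first part holds for $t=T$. Assume it for $t-1$. For each of the $2n$ signed coordinate vectors $\xi$, let $H(\xi)$ be the set of the $h\ge t$ such that some $p\in\mathcal M_h^{t-1}$ has $\langle p_t,\xi\rangle>0$. By restriction of multipliers, each $H(\xi)$ is an initial segment of $\{t,t+1,\dots\}$. So one of these sets contains all the others, and we take the corresponding vector as $\xi_t$.

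By Lemma 5.2, $t\in H(\xi_t)$, which gives the second part of (11). If $h\in H(\xi_t)$, then $\mathcal M^t_h\ne\{0\}$. If $h\ge t$ and $h\notin H(\xi_t)$, all elements of $\mathcal M^{t-1}_h$ vanish at date $t$, so $\mathcal M^t_h=\mathcal M^{t-1}_h$. The same equality holds for $h<t$. This proves (11).

*Second step: the system.* Let $k_t\in K$ be a point at which the tangent cone is $K_t$. We take
$$\Omega_t=C_t,\qquad f_t(x,u)=A_tx+B_tu+k_t-\|x\|^2\xi_{t+1},\qquad\hat z=0 .$$
This system has the given linearization. Since $K-k_t\subset K_t$, an admissible process satisfies
$$(x_t,\;x_{t+1}+\|x_t\|^2\xi_{t+1})\in\Gamma_t.$$
For $h>T$, take $p\in\mathcal M_h^h$ as in (11) and sum (10). We obtain
$$\langle p_h,x_h\rangle\le-\sum_{t<h}\|x_t\|^2\langle p_{t+1},\xi_{t+1}\rangle\le-\|x_{h-1}\|^2\langle p_h,\xi_h\rangle .$$
So $x_h=0$ implies $x_{h-1}=0$. Hence every element of every $F_h$ has $x_t=0$ for all $t\ge T$.

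By Lemma 4.3, any sequence $c_t=(\gamma_t,0)$ with $\gamma_t=0$ for $t<T$ is then the sequence of the gradients of a concave criterion for which $\hat z$ solves (I), (II) and (III). It remains to find such a sequence without a multiplier with $\lambda^0=1$. Such a multiplier would satisfy $(\gamma_t-p_t,p_{t+1})\in\Gamma_t^\circ$ for all $t$, where $^\circ$ denotes the polar.

*Third step: the criterion.* Suppose first that $\Gamma_s$ is not a subspace for some $s\ge T$. Then there is $\nu=(\nu_1,\nu_2)\in\Gamma_s^\circ$ with $-\nu\notin\Gamma_s^\circ$. Take $\gamma_s=-\nu_1$, $\gamma_{s+1}=-\nu_2$, and the other $\gamma_t$ equal to zero.

Let $(1,p)$ be a multiplier, and let $p'$ be obtained from $p$ by adding $\nu_2$ to $p_{s+1}$. Then
$$(-p'_s,p'_{s+1})=(\gamma_s-p_s,p_{s+1})+\nu\in\Gamma_s^\circ,$$
and $p'$ satisfies (10) at the other dates as well. Since there is no abnormal multiplier, $p'=0$. Then $-\nu=(\gamma_s-p_s,p_{s+1})\in\Gamma_s^\circ$, a contradiction.

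Suppose now that all the $\Gamma_t$, $t\ge T$, are subspaces. By (9) there is $h$ such that
$$\sum_{T\le t<h}\dim\Gamma_t>n(h-T+1).$$
The right side is the number of scalar equations needed to join elements of $\Gamma_T,\dots,\Gamma_{h-1}$ into a chain which starts and ends at $0$. So there is a loop which vanishes before $T$ and whose states $y_t$ are not all zero. For $\gamma_t=y_t$, inequality (5) excludes $\lambda^0=1$. □

**Remark 5.3.** Condition (Q) holds as soon as
$$L_t(C_t)-K_t=\mathbb R^n\qquad\text{for all }t\ge T,\text{ for some }T\ge1.$$
Indeed, the closed cone $\Gamma_t^\circ$ then contains no nonzero pair $(0,q)$, so (10) implies $\|p_{t+1}\|\le\kappa_t\|p_t\|$ for some constant $\kappa_t$. If the $\mathcal M_h$ are nonzero for all large $h$, we normalize their elements on the dates $t\le T$ and extract an abnormal multiplier.

Under (3), the displayed equality follows from the invertibility of [4], from the positivity of [3] for inequations, and from the recursive condition of [2] in finite dimension. It also follows from the partial surjectivity (21) of [3], read with the kernel of the transposed Jacobian as the proof there requires. Condition (Q) is strictly weaker: it holds for $n=m=1$, no constraints, $A_t=0$ and $B_t$ alternately $0$ and $1$.

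The proof of (i) also applies to locally Lipschitz criteria, with $c_t\in\partial f^0_t(\hat z_t)$, because these sets are compact.

We turn to the strong principle. In place of (1) we use the following condition, whose convexity part is a standard case of Michel's condition [17].

**(12):** $\Omega_0=\{\eta\}\times U_0$ and $\Omega_t=\mathbb R^n\times U_t$ for $t\ge1$. The functions $f_t(\cdot,u)$ and $f^0_t(\cdot,u)$ are of class $C^1$. For each $x$, the set $\{(r,f_t(x,u)):u\in U_t,\ r\le f^0_t(x,u)\}$ is convex.

A *strong multiplier* satisfies $\lambda^0\ge0$, $p_{t+1}\in K_t^+$, the adjoint equation for $t\ge1$, and
$$H_t(\hat x_t,\hat u_t,\lambda^0,p_{t+1})=\max_{u\in U_t}H_t(\hat x_t,u,\lambda^0,p_{t+1}).$$
The *strong linearization* is the linearization of type (3) with $A_t=D_xf_t(\hat z_t)$, with $B_t$ the identity, and with $V_t$, $t\ge0$, the closed convex cone generated by $f_t(\hat x_t,U_t)-f_t(\hat z_t)$.

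**Theorem 5.4.** *Let a strong linearization be given, with $V_t-K_t\ne\{0\}$ for infinitely many $t$. Every optimal process of a problem which satisfies (12), and which has this strong linearization at that process, has a nonzero strong multiplier if and only if (Q) holds.*

*Proof.* Under (12), an optimal process has a nonzero strong multiplier of each finite horizon; see [13], [17]. This also follows from Section 2. One applies the multiplier rule to convex combinations of finitely many control values, and then uses the compactness of the unit sphere.

The strong multipliers with $\lambda^0=0$ are exactly those described by (10) for the strong linearization. The conditions defining strong multipliers are closed and positively homogeneous. So the proof of Theorem 5.1(i) applies unchanged.

If (Q) fails, the problem built in Theorem 5.1(ii) satisfies (12) with $U_t=V_t$ and has the given strong linearization. Its strong multipliers satisfy (4), so they vanish. □

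## 6. Piecewise affine systems and Malinvaud prices

We now give up the regularity of $\Omega_t$ and the differentiability of the criterion.

**(13):** For all $t$, $f_t$ is affine, $\Omega_t$ is a finite union of convex polyhedra, and $f^0_t$ is locally Lipschitz.

This covers continuous piecewise affine dynamics with polyhedral state and mixed constraints. It suffices to add $v=f_t(x,u)$ to the control and to include this relation in $\Omega_t$.

**Theorem 6.1.** *Assume (13), and let $\hat z$ be optimal. There exist $c_t\in\partial f^0_t(\hat z_t)$ and a multiplier for $c$ such that $(\lambda^0,p_t)\ne0$ for all large $t$.*

No convexity, invertibility, controllability, interiority or discounting is assumed. The finite-horizon part of the proof is a standard exact penalization.

*Proof.* Fix $h$, take $W$ and $E$ as in Section 2, and let $\hat w\in W$ correspond to $\hat z$. The set $W$ is a finite union of polyhedra. Hoffman's bound [12], applied to those which contain $\hat w$, gives a constant $\kappa$ such that
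$$\operatorname{dist}(w,W\cap E^{-1}(0))\le\kappa\|E(w)\|\qquad\text{for }w\in W\text{ near }\hat w.$$
Hence $\hat w$ locally maximizes $\sum_{t<h}f^0_t-M\|E\|$ on $W$ for some $M$. The multiplier rule and the sum rule for $\partial$ give $c^h_t\in\partial f^0_t(\hat z_t)$ and a multiplier of horizon $h$ for $c^h$ with $\lambda^0=1$.

The regular normal cone of $\Omega_t$ at a point is the intersection of the normal cones of the polyhedra containing that point. It is polyhedral and takes finitely many values. So $N_t$ is a finite union of polyhedral cones. By a diagonal extraction we may assume that, for each $t$, the $c^h_t$ converge to some $c_t\in\partial f^0_t(\hat z_t)$, and that the inclusion in (4) holds with a fixed polyhedral cone $N'_t\subset N_t$ for all large $h$.

For fixed $s$, consider the strings $(c_0,\dots,c_{s-1})$ for which (4), with $\lambda^0=1$ and the cones $N'_t$, can be solved for $t<s$. They form a projection of a polyhedral cone, hence a closed set. So the staircase system defined by the limits $c_t$ and the cones $N'_t$ is finitely solvable. Theorem 3.1 concludes the proof. □

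In Malinvaud's model [15], sets $Y_t\subset\mathbb R^n_+\times\mathbb R^n_+$ and a stock $y_0$ are given. A *program* satisfies $(x_t,y_{t+1})\in Y_t$ and has consumptions $y_t-x_t\ge0$. It is *efficient* when no program has consumptions which are at least as large at all dates and differ at some date.

**Theorem 6.2.** *If the $Y_t$ are convex polyhedra, every efficient program $(\hat x,\hat y)$ has prices $p_t\ge0$, nonzero for all large $t$, such that*
$$\langle p_{t+1},\hat y_{t+1}\rangle-\langle p_t,\hat x_t\rangle\ \ge\ \langle p_{t+1},y\rangle-\langle p_t,x\rangle\qquad\text{for all }t\text{ and }(x,y)\in Y_t .$$

Thus nontightness is unnecessary in linear activity analysis with a fixed number of goods, however the activities change with time.

*Proof.* Let $\mathbf 1=(1,\dots,1)$. By efficiency, the program maximizes $\sum_{t\le h}\langle\mathbf 1,y_t-x_t\rangle$ under the constraints
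$$(x_t,y_{t+1})\in Y_t\ \ (t<h),\qquad y_t-x_t\ge\hat y_t-\hat x_t\ \ (t\le h),\qquad x_h=\hat x_h .$$
Let $\mu_t\ge0$ be linear programming multipliers of the consumption constraints. Then $p_t=\mathbf 1+\mu_t$ satisfies the profit inequalities for $t<h$.

The profit inequalities at date $t$ say that $(-p_t,p_{t+1})$ lies in a normal cone of $Y_t$, which is polyhedral. Together with $p_t\ge\mathbf 1$, they form a finitely solvable staircase system. Either conclusion of Theorem 3.1 gives the prices. □

## 7. Two counter-examples

**Example 7.1 (unbounded dimension).** Let the state have a nondecreasing dimension $n_t\to\infty$, with $n_0\ge1$, and read missing coordinates as zero. Consider
$$x^i_{t+1}\le x^i_t+x^{i+1}_t,\qquad x_0=0,\qquad f^0_t=x^1_t .$$
All admissible states are nonpositive, so the zero process is optimal. The data are linear and (G) holds.

A multiplier is nonnegative and satisfies $p^i_t=p^i_{t+1}+p^{i-1}_{t+1}$ for $t\ge1$ and $1\le i\le n_t$, where $p^0_t:=\lambda^0$. Suppose that $p^i_t$ does not depend on $t$. Then $p^{i+1}_t$ eventually decreases by this constant at each date, so the constant is zero. It follows that $p^{i+1}_t$ does not depend on $t$. By induction from $i=0$, the multiplier vanishes.

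Thus Theorems 3.1, 4.1 and 6.1 fail when the dimension tends to infinity, however slowly.

**Example 7.2 (a curved mixed constraint).** Let $x=(a,b)$, $u=(v,w)$, $K=\{0\}$ and $f_t(x,u)=(v-b,w)$. Let $\Omega_0=\{0\}\times\mathbb R^2$ and
$$\Omega_t=\{a\ge0,\ w\ge0,\ v^2\le4aw\}\qquad(t\ge1).$$
The system is linear and the constraint sets are closed convex cones, so (1) and (G) hold at $\hat z=0$.

Along a loop, $w_t=0$ with $t\ge1$ implies $v_t=0$, and then $w_{t-1}=-a_{t+1}\le0$. By backward induction $w_0\le0$. So Lemma 4.3 gives a concave $C^1$ criterion, with gradients defined by $\langle c,z\rangle=w_0$, for which $\hat z$ is optimal.

Write $p_t=(\pi_t,\chi_t)$. For $t\ge1$, condition (4) gives
$$\chi_t=-\pi_{t+1},\qquad\pi_{t+1}^2\le\pi_t\pi_{t+2}.$$
For $t=0$ it gives $\pi_1=0$ and $\lambda^0=\pi_2$. Hence all the $\pi_t$ vanish, and so does the multiplier.

Thus the assumption "(2) or (3)" cannot be removed from Theorem 4.1.
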